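# Exact fit for linear mixed model with proportionally many phenotypes

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-trait linear mixed model estimates the genetic and environmental covariances of $p$ phenotypes from related samples. Its restricted likelihood is a non-concave function of $p(p+1)$ parameters, and for general kinship the standard algorithms carry no guarantee of finding the global maximum. We prove that, with high probability, this likelihood has exactly one stationary point, boundary included, as long as $p$ is below an explicit threshold determined by the kinship eigenvalues. For a well-conditioned kinship matrix without outlying eigenvalues, $p$ may be proportional to the sample size, which is the best possible order. The true covariances may be singular or ill-conditioned, and normality is not required. We give an algorithm, mIDUL, that costs $O(np^2)$ per iteration and converges geometrically to the global maximum from every starting point. If heritabilities are kept away from 0 and 1, the likelihood is uni-modal for every kinship matrix whenever the covariances can be estimated consistently in operator norm. On the full parameter space a condition on kinship is necessary. One large eigenvalue, as produced by population structure, can give the two-trait likelihood a false maximum with genetic correlation $\pm1$, with probability tending to one, although each trait alone is uni-modal.

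## 1 Introduction

Multiomics studies measure thousands of correlated phenotypes on samples that are related or drawn from structured populations. The linear mixed model (LMM) accounts for dependence between samples, and its multi-trait version also accounts for dependence between phenotypes. The multi-trait model yields genetic correlations and can increase the power of association tests (Zhou and Stephens, 2014). It is usually fitted by restricted maximum likelihood (REML). Such fits are slow and often fail to converge beyond a handful of phenotypes (Pavlyshyn et al., 2022), and a fit that converges need not have found the global maximum.

One response is to solve an easier problem. MegaLMM imposes a sparse factor model (Runcie et al., 2021). Moment estimators are explicit and have a high-dimensional spectral theory (Fan and Johnstone, 2019; Xie and Johnstone, 2026). The latter paper notes that REML still lacks such a theory.

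The other response is to keep the exact likelihood. Balanced designs admit a closed form (Amemiya, 1985; Anderson et al., 1986) or a convergent algorithm (Calvin and Dykstra, 1991). For general kinship, the canonical transformation (Meyer, 1985) and GEMMA (Zhou and Stephens, 2014) reduce the cost. A Newton-Raphson step in GEMMA still costs $O(np^6)$. Its authors anticipate barriers near $p=10$ and note that there may be several local optima. Several optima can occur even with one phenotype (Gross et al., 2012). The classical large-sample theory treats a fixed number of variance parameters (Jiang, 1996, 1997). Zwiernik et al. (2017) showed that linear covariance models are easy to fit when independent replicates sufficiently outnumber the dimension, but a genetic study is a single replicate.

Our starting point is Guan and Levy (2024). Their IDUL algorithm fits one phenotype at a time by regressing squared residuals on kinship eigenvalues. They argued that the likelihood is asymptotically uni-modal, so that an ascent algorithm is exact. They conjectured the same for REML and suggested that normality could be relaxed. Their argument treats the standardized residuals at a stationary point as independent standard normals, which is justified only near the true parameter.

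In this paper we show that the phenotypes can be fitted jointly and exactly, even when their number is proportional to the sample size. We also show how population structure defeats a joint fit. To our knowledge these are the first uni-modality and global convergence results for multi-trait REML with general kinship and a growing number of phenotypes. The case $p=1$ gives the uni-modality conjectured by Guan and Levy, under an explicit condition.

## 2 Results

### 2.1 The multi-trait model and its rotation

Let $Y$ be an $N\times p$ phenotype matrix, $X$ a covariate matrix that may include a marker, and $K\succeq0$ a kinship matrix. The model is

$$\mathbb E\,Y=XB,\qquad \operatorname{cov}(\operatorname{vec}Y)=G^0\otimes K+E^0\otimes I_N. \tag{1}$$

We assume that the entries of $Y-XB$ are linear combinations of finitely many independent variables with mean 0, variance 1 and sub-Gaussian norm at most $\sigma$. This covers normal phenotypes and polygenic models with bounded effects. Constants $C,c>0$ depend only on $\sigma$ and may change from line to line.

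Put $n=N-\operatorname{rank}X$. Choose an $N\times n$ matrix $Q$ with orthonormal columns such that $Q^\top X=0$ and $Q^\top KQ=\operatorname{diag}(d_1,\dots,d_n)$, with $d_1\le\dots\le d_n$. We assume $d_1<d_n$, which is needed for identifiability. The rows $y_i$ of $Q^\top Y$ are uncorrelated, with covariances $\Sigma^0_i=E^0+d_iG^0$.

A *pencil* is a sequence $\Sigma_i=E+d_iG$, $1\le i\le n$, with $E,G$ symmetric. It is *positive* if every $\Sigma_i\succ0$. The parameter space $\Theta$ consists of the positive pencils with $E,G\succeq0$, and we assume $\Sigma^0\in\Theta$. Up to a constant, the restricted log-likelihood is

$$f(\Sigma)=-\frac12\sum_{i=1}^n\left(\log\det\Sigma_i+y_i^\top\Sigma_i^{-1}y_i\right). \tag{2}$$

A point $\Sigma\in\Theta$ is *stationary* if $Df(\Sigma)[\Gamma-\Sigma]\le0$ for all $\Gamma\in\Theta$. This includes all local maxima, on the boundary or not. We call $f$ *uni-modal* if it has exactly one stationary point and that point is its global maximum.

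Inequalities between pencils are meant for every $i$. For positive $\Sigma$, let $\|\Delta\|_\Sigma$ be the least $\rho$ with $-\rho\Sigma\preceq\Delta\preceq\rho\Sigma$. It suffices to check $i=1$ and $i=n$.

Diagonalizing $\Sigma_1$ and $\Sigma_n$ together gives every positive pencil a *canonical form*: for an invertible $W=(w_1,\dots,w_p)$,

$$W^\top\Sigma_iW=\operatorname{diag}\big(v_1(d_i),\dots,v_p(d_i)\big),\qquad v_j(d)=e_j+g_jd .$$

### 2.2 The mIDUL algorithm

The multi-trait iterative dispersion update (mIDUL) repeats the following steps.

S0 Choose any $\Sigma\in\Theta$.

S1 Compute the canonical form of $\Sigma$ and the canonical traits $z_{ij}=w_j^\top y_i$.

S2 For each pair $j,l$, regress $z_{ij}z_{il}$ on $(1,d_i)$ with weights $1/(v_j(d_i)v_l(d_i))$. Let $T(\Sigma)$ be the pencil for which $(W^\top T(\Sigma)_iW)_{jl}$ is the $i$-th fitted value.

S3 Compute $\rho=\|T(\Sigma)-\Sigma\|_\Sigma$. If $\rho\le1/20$, take the *full step* $\Lambda=T(\Sigma)$. Otherwise take the *lazy step* $\Lambda=T(\Sigma)+\rho\Sigma/4$.

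S4 In the canonical form of $\Lambda$, replace each line $v_j$ with $g_j<0$ by the constant $n^{-1}\sum_iv_j(d_i)$. Replace each line with $e_j<0$ by $d\mapsto d\,n^{-1}\sum_iv_j(d_i)/d_i$. Call the result $\Pi(\Lambda)$, set $\Sigma\leftarrow\Pi(\Lambda)$, and return to S1.

Step S4 requires $\Lambda$ to be positive, which is part of what we prove. For $p=1$, the regression in S2 is that of IDUL. In general it is Fisher scoring (Anderson, 1973) on the canonical scale (Meyer, 1985). Step S4 is a form of *bending* (Hayes and Hill, 1981; Amemiya, 1985). All regressions in S2 follow from five products of a $p\times n$ matrix with an $n\times p$ matrix, so an iteration costs $O(np^2)$ for $p\le n$.

### 2.3 Effective sample size

Define

$$r=\inf_{\eta\ge0}\ \inf_{(a,b)\ne0}\ \frac{\sum_i\varphi_i^2}{\max_i\varphi_i^2},\qquad \varphi_i=\frac{a+bd_i}{1+\eta d_i}. \tag{3}$$

Thus $1/r$ is the largest leverage of any point in the IDUL regression. The same ratio controls the normal approximation of the score in Ekvall and Bottai (2025).

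If $d_1>0$, put $\kappa=d_n/d_1$. If $n_0\ge1$ eigenvalues vanish and $d_+$ is the smallest positive one, put $\kappa=(d_n/d_+)(n/n_0)$. In both cases let $s=1+\log\kappa$.

The leverages of ordinary regression on points $t_i$ with range $R$ are at most

$$\frac1n+\frac{R^2}{\sum_i(t_i-\bar t)^2}\le\frac{2R^2}{\sum_i(t_i-\bar t)^2}. \tag{4}$$

When $d_1>0$, the denominators $1+\eta d_i$ vary by a factor of at most $\kappa$, so

$$r\ge\frac{\sum_i(d_i-\bar d)^2}{2\kappa^2(d_n-d_1)^2}. \tag{5}$$

Hence $r$ is of order $n$ when $\kappa$ is bounded and the standard deviation of the eigenvalues is comparable to their range.

### 2.4 Uni-modal and exact

Our main result, Theorem 3, applies when

$$p\le c\,r/s^2. \tag{6}$$

With probability at least $1-s\exp(-cr/s^2)$, the likelihood is then uni-modal and mIDUL converges to its maximum from every starting point. The number of iterations is logarithmic in the initial error, the problem size and the required precision.

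The order $r$ in (6) cannot be improved in general. If $p>n$, some combination of phenotypes vanishes on every $y_i$ and the likelihood is unbounded. If $d_1=0$, it is already unbounded for $p>n_0$: let $E$ degenerate in a direction orthogonal to $y_1,\dots,y_{n_0}$. When $n_0\le n/2$ and the positive eigenvalues are equal, $r=n_0$.

### 2.5 Uni-modal whenever estimable

Restrict the heritability of every combination of phenotypes to $[\delta,1-\delta]$:

$$\Theta_\delta=\{\Sigma\in\Theta:\ \delta(E+G)\preceq G\preceq(1-\delta)(E+G)\}.$$

On this set, outlying eigenvalues and the condition number no longer matter. Let $V$ be the variance of the $n$ numbers $1/(1+d_i)$, which is the quantity $V$ of Guan and Levy at $\eta=1$. Corollary 4 shows that the likelihood is uni-modal on $\Theta_\delta$ with high probability when $p$ is below a small multiple of $nV$. It also shows that no estimator is uniformly consistent in operator norm unless $p/(nV)\to0$.

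### 2.6 A false maximum from population structure

Suppose that one eigenvalue $D$ is large and that the others have mean 1 and sum of squared deviations $J$. Take two independent traits with equal heritability. Theorem 5 shows that the joint likelihood is uni-modal when $D\ll J$. When $D\gg J$, it has a false maximum with genetic correlation $\pm1$. Each trait alone is uni-modal in both regimes.

The reason is that some combination of two traits is always orthogonal to the leading eigenvector. That combination shows none of the variance that a heritable trait would show there, so its heritability is trapped at zero. Adding the eigenvector to the covariates removes the false maximum.

For two populations and $m$ independent markers, the heuristics of Patterson et al. (2006) suggest $D\asymp nF_{ST}$ and $J\asymp n^2/m$. The false maximum is therefore expected when $F_{ST}\gg n/m$.

## 3 Discussion

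The multi-trait likelihood has about $p^2$ parameters, yet uni-modality needs an effective sample size of only about $p$. The proof rests on a bound for the dispersion regression that holds in operator norm at all points of $\Theta$ at once. The regression weights depend analytically on the canonical heritabilities. Expanding them in power series separates the two trait indices and leaves fixed random matrices of order $2p$. Separation of variables is a standard device for Schur multipliers (Birman and Solomyak, 2003).

The exponentially small failure probability suits genome scans. When $d_1>0$, eigenvalue interlacing shows that adding a marker lowers $r$ by at most 2 and does not increase $\kappa$. By a union bound, all correctly specified fits of $m$ markers against all panels of $p$ out of $P\ge2$ phenotypes are uni-modal together, with high probability, once $r/s^2$ is large compared with $p\log P+\log m+\log s$.

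The results have limits. The constants are not optimized and are too large for planning a study, and we report no numerical experiments. We assume one kinship matrix, complete phenotypes and a correct covariance model. We treat REML only: if $K\mathbf 1=0$, $X$ contains an intercept and $d_1>0$, the ordinary likelihood is unbounded as $E\to0$. We do not know whether the factor $s^2$ in (6) can be removed.

## 4 Methods

### 4.1 Likelihood and the scoring map

For sequences of symmetric matrices and a positive pencil $\Sigma$, define

$$\langle\Delta,\Delta'\rangle_\Sigma=\sum_i\operatorname{tr}(\Sigma_i^{-1}\Delta_i\Sigma_i^{-1}\Delta_i'),\qquad |\Delta|_\Sigma^2=\langle\Delta,\Delta\rangle_\Sigma,$$

$$[\Delta,\Delta',R]_\Sigma=\sum_i\operatorname{tr}(\Sigma_i^{-1}\Delta_i\Sigma_i^{-1}\Delta_i'\Sigma_i^{-1}R_i).$$

A subscript $0$ on a norm stands for $\Sigma^0$. We have $\|\Delta\|_\Sigma\le|\Delta|_\Sigma\le\sqrt{np}\,\|\Delta\|_\Sigma$.

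Let $S=(y_iy_i^\top)_i$. Then $T(\Sigma)$ is the orthogonal projection of $S$ onto the pencils in $\langle\cdot,\cdot\rangle_\Sigma$. For all pencils $\Delta,\Delta'$,

$$2Df(\Sigma)[\Delta]=\langle T(\Sigma)-\Sigma,\Delta\rangle_\Sigma, \tag{7}$$

$$\langle DT(\Sigma)[\Delta],\Delta'\rangle_\Sigma=-2[\Delta,\Delta',S-T(\Sigma)]_\Sigma. \tag{8}$$

The second identity follows by differentiating $\langle S-T(\Sigma),\Delta'\rangle_\Sigma=0$.

### 4.2 Uniform accuracy of the dispersion regression

**Proposition 1.** *There is $C_0\ge1$, depending only on $\sigma$, with the following property. Let $u\ge1$ satisfy $p+u\le r$, and put*

$$\epsilon=C_0\,s\sqrt{(p+u)/r}. \tag{9}$$

*With probability at least $1-se^{-u}$, for all $\Sigma\in\Theta$ and all pencils $\Delta,\Delta'$,*

$$\|T(\Sigma)-\Sigma^0\|_\Sigma\le\epsilon\|\Sigma^0\|_\Sigma, \tag{10}$$

$$\big|[\Delta,\Delta',S-\Sigma^0]_\Sigma\big|\le\epsilon\|\Sigma^0\|_\Sigma\,|\Delta|_\Sigma|\Delta'|_\Sigma. \tag{11}$$

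All proofs are in the Appendices.

### 4.3 Stability of bending

Call $\Sigma\in\Theta$ a *bend* of a pencil $\Lambda$ if $\langle\Sigma-\Lambda,\Gamma-\Sigma\rangle_\Sigma\ge0$ for all $\Gamma\in\Theta$. By (7), $\Sigma$ is stationary exactly when it is a bend of $T(\Sigma)$.

**Lemma 2.**

*(a) If $\Lambda$ is positive, then $\Pi(\Lambda)$ is a bend of $\Lambda$.*

*(b) Let $\Sigma$ be a bend of $\Lambda$, let $\Gamma\in\Theta$, and let $\gamma\le1/24$. If $\|\Lambda-\Gamma\|_\Sigma\le\gamma\|\Gamma\|_\Sigma$, and in particular if $\|\Lambda-\Gamma\|_\Gamma\le\gamma$, then $\|\Sigma-\Gamma\|_\Gamma\le4\gamma$.*

*(c) Let $\Sigma,\Sigma'$ be bends of $\Lambda,\Lambda'$, all four within $1/10$ of $\Sigma^0$ in $\|\cdot\|_0$. Then $|\Sigma-\Sigma'|_0\le3|\Lambda-\Lambda'|_0$.*

### 4.4 Uni-modality and global convergence

**Theorem 3.** *Let $u\ge1$ and suppose that $\epsilon$ in (9) is at most $10^{-5}$. For every $\Sigma^0\in\Theta$, with probability at least $1-se^{-u}$ the following hold.*

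*(a) The likelihood $f$ is uni-modal on $\Theta$.*

*(b) Its maximizer satisfies $(1-4\epsilon)\Sigma^0\preceq\hat\Sigma\preceq(1+4\epsilon)\Sigma^0$.*

*(c) mIDUL is well defined from every starting point in $\Theta$. If the starting point lies between $\Sigma^0/M$ and $M\Sigma^0$, it takes at most $7+2\log_2M$ lazy steps and afterwards only full steps. After $k\ge1$ full steps,*

$$\|\Sigma-\hat\Sigma\|_0\le\sqrt{np}\,(17\epsilon)^k .$$

### 4.5 Arbitrary kinship

Define the *error* of $(\hat E,\hat G)$ as the least $\gamma$ such that $\hat E-E^0$ and $\hat G-G^0$ both lie between $\pm\gamma(E^0+G^0)$. Uni-modality on $\Theta_\delta$ is defined as before, with $\Theta_\delta$ in place of $\Theta$.

**Corollary 4.** *Let $0<\delta\le1/4$. There is $C_\delta$, depending only on $\delta$ and $\sigma$, such that the following holds for every kinship matrix. If $\Sigma^0\in\Theta_\delta$, $u\ge1$ and $nV\ge C_\delta(p+u)$, then with probability at least $1-e^{-u}$ the likelihood is uni-modal on $\Theta_\delta$, and its maximizer there has error at most $C_\delta\sqrt{(p+u)/(nV)}$.*

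*Conversely, for normal phenotypes and any estimator, there is $\Sigma^0\in\Theta_\delta$ at which the error is at least $c\min\{1,\sqrt{p/(nV)}\}$ with probability at least $c$.*

### 4.6 Population structure

**Theorem 5.** *Let the phenotypes be normal with $p=2$, $G^0=h_0I$ and $E^0=(1-h_0)I$, for a fixed $h_0\in(0,1)$. Let $d_1,\dots,d_{n-1}\in[1/2,2]$ have mean 1, and put $J=\sum_{i<n}(d_i-1)^2$ and $D=d_n\ge2$. Suppose that $J/\log n\to\infty$, $J/n\to0$ and $D=O(n)$. With probability tending to one:*

*(a) The likelihood of each trait alone is uni-modal.*

*(b) If $D/J\to0$, the joint likelihood is uni-modal.*

*(c) If $D/J\to\infty$, the joint likelihood has a local maximum with genetic correlation $\pm1$, at which $f$ is at least $h_0^2J/20$ below its global maximum.*

*(d) If the last column of $Q$ is added to the covariates, the joint likelihood is uni-modal.*

## 5 Appendices

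### 5.1 Proof of Proposition 1

*Step 1: standardized coordinates.* Put $x_i=(d_i-d_1)/(d_n-d_1)$, so that every pencil satisfies $\Delta_i=(1-x_i)\Delta_1+x_i\Delta_n$. For $\Sigma\in\Theta$ we have $(d_1/d_n)\Sigma_n\preceq\Sigma_1\preceq\Sigma_n$. Scale $W$ so that

$$W^\top\Sigma_nW=I,\qquad W^\top\Sigma_1W=\operatorname{diag}(\mu_j^2),\qquad \mu_j\in\mathcal M=\{\mu>0:d_1/d_n\le\mu^2\le1\}.$$

Define

$$q_i(\mu)=(1-x_i)\mu^2+x_i,\qquad a_{i1}(\mu)=\frac{\mu\sqrt{1-x_i}}{\sqrt{q_i(\mu)}},\qquad a_{i2}(\mu)=\frac{\sqrt{x_i}}{\sqrt{q_i(\mu)}},$$

so that $a_{i1}^2+a_{i2}^2=1$. For a sequence $\Delta$ put

$$\tilde\Delta_{i,jl}=w_j^\top\Delta_iw_l\big/\sqrt{q_i(\mu_j)q_i(\mu_l)}.$$

The matrix $\tilde\Delta_i$ is $\Sigma_i^{-1/2}\Delta_i\Sigma_i^{-1/2}$ in another orthonormal basis. As $\Delta$ ranges over pencils, the vector $\tilde\Delta_{\cdot,jl}\in\mathbb R^n$ ranges over the plane $\mathcal V(\mu_j,\mu_l)$, where

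$$\mathcal V(\mu,\mu')=\left\{\left(\frac{a+bx_i}{\sqrt{q_i(\mu)q_i(\mu')}}\right)_i:a,b\in\mathbb R\right\}=\operatorname{span}\left\{\big(a_{i\alpha}(\mu)a_{i\alpha}(\mu')\big)_i:\alpha=1,2\right\}.$$

Let $P(\mu,\mu')$ be the orthogonal projection onto this plane, and put $\Xi=\tilde S-\tilde\Sigma^0$. With $T=T(\Sigma)$, step S2 gives

$$(\tilde T-\tilde\Sigma^0)_{m,jl}=\sum_iP_{mi}(\mu_j,\mu_l)\,\Xi_{i,jl}. \tag{12}$$

*Step 2: leverage.* We claim that for $\mu,\mu'\in\mathcal M$,

$$\|\varphi\|_\infty^2\le\|\varphi\|_2^2/r\qquad\text{for all }\varphi\in\mathcal V(\mu,\mu'). \tag{13}$$

For $\mu=\mu'$ this is (3), because $q_i(\mu)$ is proportional to $1+\eta d_i$ for some $\eta\ge0$. The endpoint $\mu^2=d_1/d_n>0$ follows by continuity.

In general, $\varphi_i=a_{i1}(\mu)a_{i1}(\mu')\varphi_1+a_{i2}(\mu)a_{i2}(\mu')\varphi_n$. By Cauchy-Schwarz, $\|\varphi\|_\infty=\max(|\varphi_1|,|\varphi_n|)$. Suppose $\mu\le\mu'$. Then $b_i=\sqrt{q_i(\mu)/q_i(\mu')}$ is nondecreasing in $i$. Also $(\varphi_i/b_i)_i\in\mathcal V(\mu,\mu)$ and $(\varphi_ib_i)_i\in\mathcal V(\mu',\mu')$. Hence

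$$\|\varphi\|_2^2\ge b_1^2\sum_i(\varphi_i/b_i)^2\ge r\varphi_1^2,\qquad \|\varphi\|_2^2\ge b_n^{-2}\sum_i(\varphi_ib_i)^2\ge r\varphi_n^2 .$$

*Step 3: analytic bases.* Let $\tau=1/100$. A *regular disc* is $\{\mu\in\mathbb C:|\mu-\mu_0|<\tau\mu_0\}$ with $\mu_0\in\mathcal M$. When $d_1=0$ we also use the *central disc* $|\mu|<\tau\kappa^{-1/2}$, whose centre is $\mu_0=0$. A geometric grid partitions $\mathcal M$ into at most $Cs$ intervals, each lying within half the radius of the centre of an assigned disc.

Put $\omega_i(\mu)=(q_i(\mu)/q_i(\mu_0))^{-1/2}$. On a regular disc, $|q_i(\mu)/q_i(\mu_0)-1|\le3\tau$ for all $i$. On the central disc the same holds when $x_i>0$, since $|\mu|^2/x_i\le\tau^2n_0/n$. In these cases $\omega_i$ is analytic and $|\omega_i-1|\le3\tau$. When $x_i=0$ we have $a_{i1}\equiv1$ and $a_{i2}\equiv0$.

Thus each $a_{i\alpha}$ extends analytically to each disc, with modulus at most 2. On the central disc, $|a_{i1}|\le2\tau\sqrt{n_0/n}$ whenever $x_i>0$.

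On each product of two discs we construct an analytic $n\times2$ matrix $\Phi(\mu,\mu')$. On the two assigned intervals its columns will be a real basis of $\mathcal V(\mu,\mu')$. Its value $\Phi_0$ at the centre will have real orthonormal columns, and

$$\|\Phi-\Phi_0\|_F\le1/10,\qquad |\Phi_{i\alpha}|\le2/\sqrt r. \tag{14}$$

If both discs are regular, let $\Phi_0$ be an orthonormal basis of $\mathcal V(\mu_0,\mu_0')$ and put $\Phi=\operatorname{diag}(\omega_i(\mu)\omega_i(\mu'))\,\Phi_0$. The diagonal entries are within $7\tau$ of 1, so (14) follows from (13).

If either disc is central, take the two columns $(a_{i\alpha}(\mu)a_{i\alpha}(\mu'))_i$ and divide each by its norm at the centre. At the centre, the first column is the indicator of $\{x_i=0\}$ divided by $\sqrt{n_0}$, and the second vanishes on that set. They are therefore orthonormal, and they satisfy (13) by passage to the limit. Away from the centre, entries of the first column change by at most $4\tau/\sqrt n$. Nonzero entries of the second are multiplied by $\omega_i(\mu)\omega_i(\mu')$. Since $r\le n$, (14) follows again.

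By (14), $\|\Phi^\top\Phi-I\|\le0.21$, where the transpose involves no conjugation. So $P=\Phi(\Phi^\top\Phi)^{-1}\Phi^\top$ extends analytically too.

On each product of three discs, consider the vector functions $\phi(\mu,\mu',\nu)$ given by

$$\phi_i=P_{mi}(\mu,\mu')\quad(m=1,n),\qquad\text{or}\qquad \phi_i=\Phi_{i\gamma}(\mu,\nu)\Phi_{i\gamma'}(\mu',\nu)\quad(\gamma,\gamma'=1,2). \tag{15}$$

For each of these and $\alpha,\beta\in\{1,2\}$, put $\psi_i=\phi_i\,a_{i\alpha}(\mu)a_{i\beta}(\mu')$. This gives at most $Cs^3$ deterministic analytic functions $\psi$. By (14), all satisfy

$$\|\psi\|_2\le C/\sqrt r,\qquad\|\psi\|_\infty\le C/r. \tag{16}$$

Shift and rescale the discs to unit discs with coordinates $t,t',t''$, and expand

$$\psi=\sum_{k\in\mathbb N^3}t^{k_1}(t')^{k_2}(t'')^{k_3}\,\psi^{(k)}.$$

By Cauchy's formula, every $\psi^{(k)}$ satisfies (16).

*Step 4: the random event.* Put

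$$H_i=\big[\sqrt{1-x_i}\,(\Sigma^0_1)^{1/2},\ \sqrt{x_i}\,(\Sigma_n^0)^{1/2}\big],\qquad \zeta_i=H_i^\top(\Sigma_i^0)^{-1}y_i\in\mathbb R^{2p}.$$

Since $H_iH_i^\top=\Sigma_i^0$, we have $y_i=H_i\zeta_i$. The $\zeta_i$ are uncorrelated, and their covariances are orthogonal projections. Let $Z_i=\zeta_i\zeta_i^\top-\mathbb E\zeta_i\zeta_i^\top$ and $Z(\psi)=\sum_i\psi_iZ_i$.

Let $\xi$ be the vector of independent variables underlying (1). The Hanson-Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for a real matrix $A$ and $\lambda>0$, with probability at least $1-2e^{-\lambda}$,

$$|\xi^\top A\xi-\mathbb E\xi^\top A\xi|\le C(\sqrt\lambda\,\|A\|_F+\lambda\|A\|).$$

For a unit vector $g\in\mathbb R^{2p}$, write $(g^\top\zeta_i)_i=\Omega\xi$, where $\Omega\Omega^\top\preceq I$. For real $\psi$, the matrix $A=\Omega^\top\operatorname{diag}(\psi)\Omega$ has $\|A\|_F\le\|\psi\|_2$ and $\|A\|\le\|\psi\|_\infty$. The norm of a real symmetric matrix is at most twice its largest absolute quadratic form on a $1/4$-net of the sphere, and such a net needs at most $9^{2p}$ points. Treating real and imaginary parts separately,

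$$\|Z(\psi^{(k)})\|\le C\big(\sqrt{\lambda/r}+\lambda/r\big)$$

with probability at least $1-4\cdot9^{2p}e^{-\lambda}$.

Take $\lambda=C_1p+3u+|k|$ with $C_1$ large, and sum over $k$ and $\psi$. The total failure probability is at most $\min\{1,(se^{-u})^3\}\le se^{-u}$. On the remaining event, since $p+u\le r$,

$$\sum_k2^{-|k|}\|Z(\psi^{(k)})\|\le C\sqrt{(p+u)/r}\qquad\text{for every }\psi. \tag{17}$$

This event does not involve $\Sigma$.

*Step 5: separation of variables.* Fix any $\Sigma\in\Theta$ and put $L=\|\Sigma^0\|_\Sigma$. The $p\times2p$ matrices

$$A_1=\big[\operatorname{diag}(\mu_j)^{-1}W^\top(\Sigma_1^0)^{1/2},\ 0\big],\qquad A_2=\big[0,\ W^\top(\Sigma_n^0)^{1/2}\big]$$

satisfy $\|A_\alpha\|^2\le L$. Also $w_j^\top y_i/\sqrt{q_i(\mu_j)}=\sum_\alpha a_{i\alpha}(\mu_j)(A_\alpha\zeta_i)_j$. Therefore

$$\Xi_{i,jl}=\sum_{\alpha,\beta}a_{i\alpha}(\mu_j)a_{i\beta}(\mu_l)\,(A_\alpha Z_iA_\beta^\top)_{jl}.$$

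Take $\phi$ from (15), defined on $\mathcal M^3$ by using on each interval its assigned disc. For $\nu\in\mathcal M$, let $\mathcal N$ be the matrix with entries $\sum_i\phi_i(\mu_j,\mu_l,\nu)\Xi_{i,jl}$. Group its rows and columns by the interval containing $\mu_j$. Within one block, $\mathcal N$ is a sum over $\alpha,\beta$ of matrices with entries

$$\sum_k(t'')^{k_3}\,t_j^{k_1}\big(A_\alpha Z(\psi^{(k)})A_\beta^\top\big)_{jl}\,(t_l')^{k_2},\qquad|t_j|,|t'_l|,|t''|\le\tfrac12 .$$

The $k$-th term is a submatrix of $A_\alpha Z(\psi^{(k)})A_\beta^\top$ multiplied on both sides by diagonal matrices. Its norm is at most $2^{-|k|}L\|Z(\psi^{(k)})\|$. There are at most $Cs$ block rows and columns, so (17) gives

$$\|\mathcal N\|\le CsL\sqrt{(p+u)/r}. \tag{18}$$

With the first choice in (15), equations (12) and (18) prove (10).

For (11), write $\tilde\Delta_{\cdot,jm}=\Phi(\mu_j,\mu_m)\theta_{jm}$ with $\theta_{jm}\in\mathbb R^2$, and define $\theta'$ from $\Delta'$ in the same way. By (14), $\sum_{j,m}\|\theta_{jm}\|^2\le2|\Delta|_\Sigma^2$, and likewise for $\theta'$. Now

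$$[\Delta,\Delta',S-\Sigma^0]_\Sigma=\sum_{m=1}^p\sum_{\gamma,\gamma'}\sum_{j,l}\theta_{jm,\gamma}\,\theta'_{lm,\gamma'}\sum_i\Phi_{i\gamma}(\mu_j,\mu_m)\Phi_{i\gamma'}(\mu_l,\mu_m)\Xi_{i,jl}.$$

The inner sum is $\mathcal N_{jl}$ for the second choice in (15), with $\nu=\mu_m$. Apply (18) for each $m,\gamma,\gamma'$, and then Cauchy-Schwarz. □

### 5.2 Proof of Lemma 2

Let $\Sigma_i=E+d_iG$ and $R=\Sigma-\Lambda$, and put

$$M_E=\sum_i\Sigma_i^{-1}R_i\Sigma_i^{-1},\qquad M_G=\sum_id_i\Sigma_i^{-1}R_i\Sigma_i^{-1}.$$

For $\Gamma_i=E'+d_iG'$ we have $\langle R,\Gamma\rangle_\Sigma=\operatorname{tr}(M_EE')+\operatorname{tr}(M_GG')$. Testing with multiples of $\Sigma$ and with semidefinite increments shows that $\Sigma\in\Theta$ is a bend of $\Lambda$ exactly when

$$M_E\succeq0,\qquad M_G\succeq0,\qquad M_EE=M_GG=0. \tag{19}$$

All statements are invariant under congruence, so we may use canonical coordinates.

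(a) Here all matrices are diagonal. An unchanged line contributes zero to $M_E$ and $M_G$. If a line of $\Lambda$ has $g_j<0$, the new line is constant and $R_{i,jj}=-g_j(d_i-\bar d)$. Thus $(M_E)_{jj}=0$, $(M_G)_{jj}>0$ and $G_{jj}=0$.

The case $e_j<0$ requires $d_1>0$. It reduces to the previous case on dividing the $i$-th matrices by $d_i$ and replacing $d_i$ by $1/d_i$, which exchanges $E$ and $G$. So (19) holds.

(b) Use the canonical form of $\Sigma$. By (19), $M_G$ is supported on the diagonal block $\{j:g_j=0\}$, and $M_E$ on the disjoint block $\{j:e_j=0\}$. Outside these blocks, the affine function $d_i\mapsto R_{i,jl}$ is orthogonal to both $1$ and $d_i$ with positive weights. Hence it vanishes.

Restrict to the first block, scaled so that $\Sigma_i=I$. There $\sum_iR_i=0$, so $R_i=(d_i-\bar d)A$ for some $A$. Since $M_G=\sum_i(d_i-\bar d)^2A$, we have $A\succeq0$. The slope of $\Lambda$ is $-A$ and the slope of $\Gamma$ is positive semidefinite. Therefore

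$$0\preceq(d_n-d_1)A\preceq(\Gamma-\Lambda)_n-(\Gamma-\Lambda)_1\preceq2\|\Lambda-\Gamma\|_\Sigma\,I .$$

The exchange used in (a) handles the second block. Thus $\|R\|_\Sigma\le2\|\Lambda-\Gamma\|_\Sigma$.

Let $\beta=\|\Sigma-\Gamma\|_\Sigma$. Then $\beta\le3\gamma\|\Gamma\|_\Sigma\le3\gamma(1+\beta)$, and so

$$\|\Sigma-\Gamma\|_\Gamma\le\frac\beta{1-\beta}\le\frac{3\gamma}{1-6\gamma}\le4\gamma.$$

(c) Let $F_\Lambda(\Gamma)=\sum_i\{\log\det\Gamma_i+\operatorname{tr}(\Gamma_i^{-1}\Lambda_i)\}$ and $\Delta=\Sigma'-\Sigma$. The bend conditions give $DF_\Lambda(\Sigma)[\Delta]\ge0\ge DF_{\Lambda'}(\Sigma')[\Delta]$. Hence

$$DF_\Lambda(\Sigma')[\Delta]-DF_\Lambda(\Sigma)[\Delta]\le\langle\Lambda'-\Lambda,\Delta\rangle_{\Sigma'}\le0.9^{-2}|\Lambda'-\Lambda|_0|\Delta|_0 .$$

For $\Gamma$ on the segment from $\Sigma$ to $\Sigma'$ we have $\Lambda\succeq\frac9{11}\Gamma$, so

$$D^2F_\Lambda(\Gamma)[\Delta,\Delta]=[\Delta,\Delta,2\Lambda-\Gamma]_\Gamma\ge\tfrac7{11}|\Delta|_\Gamma^2\ge\tfrac12|\Delta|_0^2 .$$

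Integrating along the segment proves the claim. □

### 5.3 Proof of Theorem 3

We work on the event of Proposition 1.

*Contraction.* The set $\mathcal B=\{\Sigma\in\Theta:\|\Sigma-\Sigma^0\|_0\le1/10\}$ is compact and convex. On it $\|\Sigma^0\|_\Sigma\le10/9$, so (10) gives $\|T(\Sigma)-\Sigma^0\|_0\le5\epsilon/4$. By Lemma 2(a,b),

$$\|\Pi(T(\Sigma))-\Sigma^0\|_0\le5\epsilon\qquad(\Sigma\in\mathcal B). \tag{20}$$

By Lemma 2(c), $\Pi(T(\Sigma))$ is the only bend of $T(\Sigma)$ in $\mathcal B$.

In (8), split $S-T=(S-\Sigma^0)-(T-\Sigma^0)$. Bounding the two parts by (11) and (10) gives

$$|DT(\Sigma)[\Delta]|_\Sigma\le4\epsilon\|\Sigma^0\|_\Sigma|\Delta|_\Sigma .$$

On $\mathcal B$ this implies $|DT(\Sigma)[\Delta]|_0\le5.5\epsilon|\Delta|_0$. By Lemma 2(c), $\Pi\circ T$ is a contraction of $\mathcal B$ in $|\cdot|_0$, with factor at most $17\epsilon$. It has a unique fixed point $\hat\Sigma$, which is stationary.

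*No other stationary point.* Let $\Sigma\in\Theta$ be stationary, so that it is a bend of $T(\Sigma)$. By (10) and Lemma 2(b), $\|\Sigma-\Sigma^0\|_0\le4\epsilon$. Hence $\Sigma$ lies in $\mathcal B$ and is a fixed point, so $\Sigma=\hat\Sigma$. This also proves (b).

*The maximum is attained.* Let $S_*=\sum_i(d_1/d_i)y_iy_i^\top$, with $0/0=1$. We first show $S_*\succ0$. When the $\Sigma_i$ are proportional to each other, all regressions in S2 use the same weights. Each $T(\Sigma)_m$ is then a combination of the $y_iy_i^\top$ with scalar coefficients.

If $d_1>0$, apply (10) to the constant pencil $\Sigma_i=\Sigma_n^0$. It gives $T(\Sigma)_n\succeq(1-\epsilon)\Sigma_n^0$, so the $y_i$ span $\mathbb R^p$. If $d_1=0$, apply (10) to $\Sigma_i=(1+\eta d_i)E^0$. For large $\eta$ it gives $T(\Sigma)_1\succeq(1-\epsilon)E^0$, while the fitted intercept $T(\Sigma)_1$ tends to $S_*/n_0$ as $\eta\to\infty$. In both cases $S_*\succ0$.

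On $\Theta$ we have $\Sigma_i\succeq\Sigma_1$ and $\Sigma_i^{-1}\succeq(d_1/d_i)\Sigma_1^{-1}$. Thus

$$-2f(\Sigma)\ge\{n\log\det\Sigma_1+\operatorname{tr}(\Sigma_1^{-1}S_*)\}+\log\det(\Sigma_1^{-1}\Sigma_n). \tag{21}$$

The term in braces has compact sublevel sets in the positive definite cone. The last term is nonnegative, and it bounds $\Sigma_n\succeq\Sigma_1$ once $\Sigma_1$ is bounded. So $f$ has compact superlevel sets and attains its maximum, necessarily at $\hat\Sigma$. This proves (a).

*Full steps.* At the current point let $\beta=\|\Sigma-\Sigma^0\|_\Sigma$. Then $\|\Sigma^0\|_\Sigma\le1+\beta$, and (10) gives

$$|\rho-\beta|\le\epsilon(1+\beta),\qquad1+\beta\le\frac{1+\rho}{1-\epsilon}. \tag{22}$$

If $\rho\le1/20$, then $\beta\le0.051$ and $\Sigma\in\mathcal B$. By (20), the next point has $\beta\le6\epsilon$ and $\rho\le8\epsilon$. Hence all later steps are full. After the first full step, $|\Sigma-\hat\Sigma|_0\le9\epsilon\sqrt{np}$, and contraction gives the stated bound.

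*Lazy steps.* If $\rho>1/20$, then (10) and (22) give $\|T(\Sigma)-\Sigma^0\|_\Sigma\le22\epsilon\rho$. Put $\Gamma=\Sigma^0+\rho\Sigma/4\in\Theta$. Then $\|\Lambda-\Gamma\|_\Gamma\le88\epsilon$, so $\Lambda$ is positive. By Lemma 2, the next point satisfies $0.996\,\Gamma\preceq\Sigma^+\preceq1.004\,\Gamma$. With $U=\|\Sigma\|_0$ and $U^+=\|\Sigma^+\|_0$, this gives

$$\Sigma^+\succeq0.996\,\Sigma^0,\qquad U^+\le1.004\,(1+\rho U/4).$$

At the start $\beta\le M$ and $U\le M$, so $U^+-1\le M^2$ after the first lazy step.

At any later lazy step, $\beta\le\max\{0.005,\,1-1/U\}$. By (22), $\beta>0.049$ and $\rho\le1.001\beta$. It follows that $U-1>0.049$ and $\rho U\le1.001(U-1)$. Therefore

$$U^+-1\le0.004+0.252\,(U-1)\le(U-1)/2 .$$

A $j$-th lazy step, $j\ge2$, thus requires $0.049\le2^{2-j}M^2$. Hence $j\le7+2\log_2M$. □

### 5.4 Proof of Corollary 4

Write $E=(1-\delta)E'+\delta G'$ and $G=\delta E'+(1-\delta)G'$. Then $\Theta_\delta$ corresponds to $E',G'\succeq0$ with $E'+G'\succ0$, and

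$$\Sigma_i=(1-\delta+\delta d_i)(E'+d_i'G'),\qquad d_i'=\frac{\delta+(1-\delta)d_i}{1-\delta+\delta d_i}.$$

After rescaling the $y_i$, this is the original problem with eigenvalues $d_i'$ and $\kappa'\le\delta^{-2}$.

Let $t_i=d_i/(1+d_i)$ and $R=t_n-t_1\le1$, so that $\sum_i(t_i-\bar t)^2=nV$. The vectors in (3) now have the form

$$\varphi_i=\frac{a+bt_i}{(1-h)(1-t_i)+ht_i},\qquad h\in[\delta,1-\delta].$$

The denominators lie in $[\delta,1]$, so (4) gives $r'\ge\delta^2nV/(2R^2)$. Theorem 3, with $u+\log s'$ in place of $u$, gives uni-modality with $\epsilon\le C_\delta R\sqrt{(p+u)/(nV)}$.

By Theorem 3(b), the matrix $(1-t)(\hat E-E^0)+t(\hat G-G^0)$ lies between $\pm4\epsilon(E^0+G^0)$ at $t=t_1$ and $t=t_n$. Extrapolating to $t=0$ and $t=1$ bounds the error by $12\epsilon/R$.

For the converse we use Tsybakov (2009, Theorem 2.5). Suppose that $m+1\ge3$ parameter values are pairwise $2\gamma$-separated, and that their Kullback-Leibler divergences from the first are at most $(\log m)/10$. Then every estimator errs by at least $\gamma$, at one of them, with probability at least an absolute constant.

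Take $0<a\le1/2$ and

$$E=I-a\bar tA,\qquad G=I+a(1-\bar t)A.$$

Here $A$ is $0$ or one of $m\ge\max(2,e^{cp})$ matrices $\pm vv^\top$ with $\|v\|=1$, chosen pairwise $1/2$-separated in operator norm by a volume packing. These parameters lie in $\Theta_\delta$, with $G-E=aA$ and $E+G\preceq3I$. Since $\Sigma_i/(1+d_i)=I+a(t_i-\bar t)A$, the divergence from $A=0$ is at most $a^2nV/2$. Choose $a=c\min\{1,\sqrt{p/(nV)}\}$ and apply the cited theorem to the estimate of $G-E$. □

### 5.5 Proof of Theorem 5

*Preliminaries.* Let $\ell_h(d)=1+h(d-1)$. Parametrize $\Theta$ by $W^\top\Sigma_iW=\operatorname{diag}(\ell_{h_j}(d_i))$, with $W$ invertible and $h_j\in[0,1]$. Put

$$g(h)=\sum_{i<n}\log\ell_h(d_i),\qquad M(h)=\sum_{i<n}\frac{y_iy_i^\top}{\ell_h(d_i)},\qquad\mathbb EM(h)=m(h)I.$$

Write $z_j=w_j^\top y_n$ and $L_j=\ell_{h_j}(D)\ge1$. Then $F=-2f=F_b+F_s$, where

$$F_b=-2n\log|\det W|+\sum_j\{g(h_j)+w_j^\top M(h_j)w_j\},\qquad F_s=\sum_j\left(\log L_j+\frac{z_j^2}{L_j}\right)\ge0.$$

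By (21), $F$ almost surely has compact sublevel sets. All estimates below are uniform in $h$.

Direct calculation gives $g(0)=g'(0)=0$, $m(0)=m(h_0)=n-1$, and

$$J/4\le-g''\le4J,\qquad g'(h)+m'(h)=(h-h_0)|g''(h)|.$$

So $g'\le0$, both $g'$ and $m'$ are $O(J)$, and $m/n\to1$.

Let $Z=M-mI$. Variance bounds give $Z(0)=O_P(\sqrt n)$ and

$$\sup_h\|Z'(h)\|\le\|Z'(0)\|+\int_0^1\|Z''(h)\|\,dh=O_P(\sqrt J).$$

Consequently

$$M(h)=\frac{m(h)}{m(0)}M(0)+O_P(\sqrt J),\qquad M(h)/n=I+o_P(1), \tag{23}$$

and

$$\frac{\partial F}{\partial h_j}=(1-\|w_j\|^2)\,g'(h_j)+\|w_j\|^2\big\{(h_j-h_0)|g''(h_j)|+O_P(\sqrt J)\big\}+b_j, \tag{24}$$

where $b_j=(D-1)L_j^{-1}(1-z_j^2/L_j)$. The same formulas hold for one trait.

*Parts (a) and (b).* Fix $\delta\le1/4$ with $\delta<h_0<1-\delta$. At a stationary point, rescaling $w_j$ gives $w_j^\top M(h_j)w_j+z_j^2/L_j=n$. Since $\|y_n\|^2=O_P(D)=O_P(n)$, we obtain $\|w_j\|^2\le1+o_P(1)$ and $\|w_j\|^{-2}=O_P(1)$, uniformly over stationary points.

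If $h_j\ge1-\delta$, then $z_j^2/L_j$ and $b_j$ are $O_P(1)$, and $\|w_j\|^2=1+o_P(1)$. So (24) is positive with probability tending to one, which contradicts stationarity.

If $h_j\le\delta$, we use $b_j\le\min\{D,\,D/(4z_j^2)\}$. This bound is $o(J)$ in case (b). It is $O_P(1)$ for one trait, where $z^2=w^2y_n^2$. The first term of (24) is at most $o_P(J)$, so (24) is negative with probability tending to one. This is again a contradiction.

Thus all stationary points lie in $\Theta_\delta$. The map $d\mapsto d/(1+d)$ has slope at least $1/9$ on $[1/2,2]$, so $nV\ge J/81\to\infty$. Corollary 4 gives uniqueness, and the maximum is attained.

*Part (c).* Let $F_0=\min_WF_b(W,0,0)$, attained whenever $W^\top M(0)W=nI$. Put $k(h)=g(h)+n\log(m(h)/m(0))$. By (23),

$$\min_WF_b(W,h_1,h_2)=F_0+k(h_1)+k(h_2)+O_P(\sqrt J). \tag{25}$$

Any minimizer for $F_0$ achieves this value, to the same accuracy, after its $j$-th column is multiplied by $\sqrt{m(0)/m(h_j)}$.

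We have $k(0)=0$, $k'=O(J)$ and $k(h_0)=g(h_0)\le-h_0^2J/8$. The arithmetic-geometric mean inequality gives $(n-1)\log(m(h)/m(0))\ge g(h_0)-g(h)$, so $k(h)\ge k(h_0)-o(1)$.

Minimize $F$ over the closed set $\mathcal R=\{\Sigma\in\Theta:\min_jh_j\le1/D\}$, and label the minimizer so that $h_1\le1/D$. Then $L_1\le2$ and $k(h_1)=o(1)$. By (25), $F_b\ge F_0+k(h_0)-o_P(J)$ there.

For comparison, take $(h_1,h_2)=(0,h_0)$ and rotate a minimizer for $F_0$ so that $z_1=0$. This gives a point of $\mathcal R$ with $F=F_0+k(h_0)+O_P(\sqrt J+\log D)$. At the minimizer over $\mathcal R$ we therefore have

$$F=F_0+k(h_0)+o_P(J),\qquad F_s=o_P(J). \tag{26}$$

In particular $F_b/n\to2$ in probability. The function $A\mapsto\operatorname{tr}A-\log\det A$ has a well-separated minimum at $I$, so (23) gives $W^\top W\to I$. Hence $z_1^2+z_2^2=(1+o_P(1))\|y_n\|^2$, where $\|y_n\|^2\sim\ell_{h_0}(D)\chi_2^2$. By (26), $z_1^2=o_P(J)=o_P(D)$. It follows that $D/z_2^2=O_P(1)$, and by (26) again, $L_2\to\infty$ in probability.

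Adding a multiple of one column of $W$ to the other preserves $\det W$ and $\mathcal R$. At the minimizer this gives

$$w_1^\top M(h_j)w_2+z_1z_2/L_j=0,\qquad j=1,2.$$

Multiply the $j$-th equation by $m(0)/m(h_j)=1+o(1)$, subtract, and use (23). Since $1/L_1\ge1/2$ and $1/L_2\to0$, we get $z_1z_2=O_P(\sqrt J)$. Hence $z_1=O_P(\sqrt{J/D})=o_P(1)$.

Now $b_1\ge(1/2-o_P(1))D$, while the other terms of (24) are $O_P(J)$. So $\partial F/\partial h_1>0$, which forces $h_1=0$. Since $\min_jh_j$ is continuous in $\Sigma$, the minimizer is interior to $\mathcal R$ relative to $\Theta$. It is therefore a local maximum of $f$ on $\Theta$.

At this point $h_2>0$, so $G$ has rank one, with null vector $w_1$. This vector is asymptotically orthogonal to $y_n$, whose direction is uniform. With probability tending to one it is not on a coordinate axis. Both genetic variances are then positive, and the genetic correlation is $\pm1$.

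Finally, taking $h_1=h_2=h_0$ in (25) gives a point with $F=F_0+2k(h_0)+o_P(J)$. By (26), $f$ is larger there by at least $h_0^2J/16-o_P(J)$.

*Part (d).* The added covariate removes $y_n$. Then $\kappa\le4$, and $r\ge J/72\to\infty$ by (5). Theorem 3 applies. □
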